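# Which $f$-GANs Are Equivalent? Reducibility between Divergences of Generative Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $f$-GAN framework assigns a training objective to every $f$-divergence, and the original GAN is the Jensen–Shannon case. We ask which of these objectives are computationally different. Given a routine that evaluates $D_g$ between samplers, when can $D_f$ be evaluated at polynomial cost? We answer this for every convex $f$ and every $g$ that is bounded and Hölder continuous at the ends of its domain. A reduction exists exactly when $f$ is of the same kind and a Mellin transform of $f$ is dominated by a power of the envelope of the same transform of $g$. If any adaptive black-box reduction exists, then a signed average over mixtures of real and generated samples already works. Among these divergences, the ones equivalent to the original GAN are those analytic in a sector, and total variation is the hardest. In between lie a continuum of distinct levels and incomparable pairs.

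## 1 Introduction

A generative sampler is a function that turns a random seed into a sample. Drawing from it is cheap, but its likelihood is in general out of reach. Generative-adversarial networks (GAN) [2] train such a model by measuring its Jensen–Shannon divergence from the data with a discriminator. Nowozin, Cseke and Tomioka [1], building on [3], extended this to all $f$-divergences and raised the question of how the choice of $f$ affects the complexity of training.

We study a basic form of that question. The GAN objective is one member of the $f$-GAN family, but are the other members really new problems? If we can evaluate one objective, we are free to apply it to transformed samplers. We may mix real and generated samples, pack them into tuples, add noise or hash the seeds. Which other objectives does this give us?

Answers are known for particular pairs. Triangular discrimination reduces to Jensen–Shannon at polynomial cost [6], and total variation does so at a cost exponential in the inverse accuracy [7]. To our knowledge no criterion was known for a general pair.

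Our contributions are as follows:

- We give a necessary and sufficient condition for $D_f$ to reduce to $D_g$, in terms of one explicit function attached to each divergence.
- We show that a non-adaptive scheme, which uses only samples, succeeds whenever any adaptive scheme with access to the seeds does.
- We describe the resulting order, and identify all $f$-GAN objectives that are equivalent to the original GAN objective.

## 2 Method

We first describe the divergences and the reductions, and then introduce the invariant that compares them.

### 2.1 Tame Divergences

A *generator* is a convex, non-affine function $f:(0,\infty)\to\mathbb R$ with $f(1)=0$. For distributions on a finite set,
$$D_f(P\|Q)=\sum_x q(x)\,f\big(p(x)/q(x)\big).$$
Zero entries are handled through the limits $f(0)$ and $f'(\infty)=\lim_{u\to\infty}f(u)/u$. This number is the value $\sup_T\{\mathbb E_P[T]-\mathbb E_Q[f^*(T)]\}$ of the inner maximization in an $f$-GAN.

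The largest value of $D_f$ is $f(0)+f'(\infty)$. When it is finite we rescale it to $1$ and define the *affinity*
$$m_f(p,q)=f(0)\,q+f'(\infty)\,p-q\,f(p/q),\qquad\text{so that}\qquad D_f(P\|Q)=1-\sum_x m_f\big(p(x),q(x)\big).$$
The affinity is concave, homogeneous of degree one, nondecreasing in each argument and zero on the axes. It satisfies $m_f(1,1)=1$.

We call $f$ **tame** if $D_f$ is bounded and, for some $C<\infty$ and $\gamma\in(0,1]$,
$$m_f(\delta,1)+m_f(1,\delta)\le C\delta^\gamma\qquad(0\le\delta\le1).$$
Every bounded divergence listed in [1] is tame.

### 2.2 Reductions between Divergences

A sampler is a function $G:\{0,1\}^N\to\{0,1\}^N$ applied to a uniform seed. An algorithm has black-box access to samplers $G_P$ and $G_Q$ for $P$ and $Q$, and may evaluate them at seeds of its choice.

It may also call a **$D_g$-oracle**. A call consists of two randomized programs with outputs in a finite set, each of which may evaluate $G_P$ and $G_Q$ adaptively. If their output laws are $P'$ and $Q'$, the oracle returns $D_g(P'\|Q')$ up to an additive error. The errors are adversarial and may depend on the whole interaction.

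The algorithm has **cost** $K$ if:

- it makes at most $K$ evaluations and at most $K$ calls, in any adaptive order;
- each submitted program makes at most $K$ evaluations;
- it tolerates oracle errors up to $1/K$.

All other computation is free. The algorithm *estimates $D_f$ to accuracy $\varepsilon$* if, for all samplers and all admissible errors, its output is within $\varepsilon$ of $D_f(P\|Q)$ with probability at least $2/3$. An infinite value must be reported as infinite.

We write $D_f\preceq D_g$ if there is a $k$ such that cost $(N/\varepsilon)^k$ suffices for all $N$ and all $\varepsilon\le1/2$. Two divergences are *equivalent* if each reduces to the other.

### 2.3 The Spectrum of a Divergence

For tame $f$ we view the affinity as a function of the log-likelihood ratio and take its Fourier transform:
$$A_f(\ell)=\frac{m_f(e^\ell,1)}{1+e^\ell},\qquad \hat A_f(\omega)=\int_{\mathbb R}A_f(\ell)\,e^{-i\omega\ell}\,d\ell .$$
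In the variable $u=e^\ell$ this is a Mellin transform. Its **envelope** is
$$S_f(\omega)=\sup_{\xi\ge0}\ |\hat A_f(\xi)|\,e^{-(\omega-\xi)_+},\qquad\omega\ge0 .$$
It measures how strongly $D_f$ responds to variations of the log-likelihood ratio on the scale $1/\omega$ or finer.

### 2.4 Classification

**Theorem 1.** *Let $g$ be tame and let $f$ be any generator. Then $D_f\preceq D_g$ if and only if $f$ is tame and there are $c,C>0$ with*
$$S_f(\omega)\le C\,S_g(\omega)^c\qquad\text{for all }\omega\ge0 .$$

Both envelopes are evaluated at the same frequency. A reduction can amplify the signal by a polynomial factor, but it can raise the frequency only by a logarithmic additive amount. Table 1 applies the theorem to common divergences.

| Name | Affinity $m_f(p,q)$ | Order of $S_f(\omega)$ | Position |
|---|---|---|---|
| Jensen–Shannon (GAN) | $\frac p2\log_2\frac{p+q}{p}+\frac q2\log_2\frac{p+q}{q}$ | $e^{-\omega}$ | lowest level |
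| Squared Hellinger | $\sqrt{pq}$ | $e^{-\omega}$ | lowest level |
| $\alpha$-divergence, $0<\alpha<1$ | $p^\alpha q^{1-\alpha}$ | $e^{-\omega}$ | lowest level |
| Triangular | $2pq/(p+q)$ | $e^{-\omega}$ | lowest level |
| $f_s$, $0<s<1$ (Corollary 3) | smooth, not analytic | $\exp(-\omega^s)$ | one level for each $s$ |
| Total variation | $\min(p,q)$ | $(1+\omega)^{-2}$ | highest tame level |
| KL, reverse KL, Pearson, Neyman, Jeffrey | not tame | – | reduce to no tame divergence |

**Table 1:** Divergences and their envelopes.

## 3 Algorithms for Converting Divergences

### 3.1 The Signed Mixture Method

Let $\Lambda$ range over nonnegative $2\times2$ matrices whose entries sum to $1$. An **$\varepsilon$-representation** of a function $F$ by $m_g$ consists of a signed measure $\varrho$ on such matrices and numbers $a,b$ with
$$\Big|F(p,q)-ap-bq-\int m_g\big(\Lambda(p,q)\big)\,d\varrho(\Lambda)\Big|\le\varepsilon\,(p+q)\qquad\text{for all }p,q\ge0 .$$
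Its *weight* is the total variation norm $w$ of $\varrho$.

> **Algorithm 1** (Signed Mixture Method)
>
> Input: an $\varepsilon$-representation of $m_f$ by $m_g$, of weight $w$.
>
> 1. For $i=1,\dots,B$, draw $\Lambda$ from $|\varrho|/w$ and let $s_i$ be the sign of $\varrho$ at $\Lambda$.
> 2. Form $P'=\Lambda_{11}P+\Lambda_{12}Q$ and $Q'=\Lambda_{21}P+\Lambda_{22}Q$. Put the missing mass of $P'$ on one new symbol and that of $Q'$ on another. Let $d_i$ be the oracle's value of $D_g(P'\|Q')$.
> 3. Return $1-a-b-\frac wB\sum_i s_i(1-d_i)$.

**Analysis.** In step 2 we have $1-D_g(P'\|Q')=\sum_xm_g(\Lambda(p(x),q(x)))$. The representation contributes an error of at most $2\varepsilon$, and the oracle at most $w/K$. For $B\ge3w^2/\varepsilon^2$, Chebyshev's inequality bounds the sampling error by $\varepsilon$ with probability at least $2/3$. The cost of accuracy $4\varepsilon$ is therefore polynomial in $w/\varepsilon$ and independent of $N$.

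The next two theorems are the two halves of Theorem 1. All proofs are in the supplementary material.

**Theorem 2.** *Let $f,g$ be tame with $S_f\le CS_g^c$. There is a $k$ such that, for every $\varepsilon\le1/2$, $m_f$ has an $\varepsilon$-representation by $m_g$ of weight at most $\varepsilon^{-k}$.*

**Theorem 3.** *Let $f,g$ be tame. There are $c,C>0$ with the following property. Let $\xi\ge0$ and $0<\alpha\le\min\{1/2,|\hat A_f(\xi)|\}$. If an algorithm of cost $K$ with a $D_g$-oracle estimates $D_f$ to accuracy $c\alpha^2$ for some seed length $N\ge C\log(K/\alpha)$, then $S_g(\xi)\ge(\alpha/K)^C$.*

### 3.2 Practical Considerations

A representation does not depend on $P$ or $Q$. It therefore approximates the whole training objective $\theta\mapsto D_f(P\|Q_\theta)$ uniformly. Each program in Algorithm 1 needs only one real or generated sample.

Choosing between two models is no easier than estimating the divergence. For tame $f$ and a new symbol $*$, the model $Q_\lambda=(1-\lambda)P+\lambda\delta_*$ has the known divergence $1-m_f(1,1-\lambda)$ from $P$. This value runs continuously from $0$ to $1$. A procedure that picks the better of two models up to $\varepsilon$ thus estimates $D_f(P\|Q)$ to accuracy $O(\varepsilon)$, by bisection on $\lambda$ with majority votes. So Theorem 1 also governs model selection.

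## 4 Consequences

We write $D_{\rm JS}$ and $D_{\rm TV}$ for Jensen–Shannon and total variation.

**Corollary 1 (the original GAN).** *$D_{\rm JS}$ reduces to every tame divergence. Conversely, $D_f\preceq D_{\rm JS}$ if and only if $f$ is tame and extends holomorphically to some sector $|\arg u|<\theta$ with $|f(u)|\le C(1+|u|)$.*

**Corollary 2 (the hardest tame objective).** *Every tame divergence reduces to $D_{\rm TV}$. A tame $D_g$ is equivalent to $D_{\rm TV}$ if and only if $S_g(\omega)\ge c(1+\omega)^{-C}$ for some $c,C>0$.*

The Kullback–Leibler divergence lies strictly above all tame ones. Its oracle returns likelihoods, since $D_{\rm KL}(\delta_x\|Q)=-\log q(x)$. This suffices to estimate any tame $D_f=1-2\,\mathbb E_{x\sim(P+Q)/2}\,A_f(\log(p(x)/q(x)))$, because $A_f$ is bounded and Lipschitz.

**Corollary 3 (intermediate levels).** *Let $(b_n)_{n\ge0}$ be positive and nonincreasing, with $b_{n+1}\ge b_n/e$ and $\sum n^2b_n<\infty$. There is a tame $f$ with $cb_n\le S_f(n)\le Cb_n$. In particular, there are infinitely differentiable, strictly convex generators $f_s$, $0<s<1$, such that $D_{f_s}\preceq D_{f_t}$ exactly when $s\ge t$. There are also two such generators neither of which reduces to the other.*

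The lowest level has a meaning in ordinary complexity theory. Call $f$ *computable* if $m_f$ can be evaluated on $[0,1]^2$ to accuracy $\delta$ in time polynomial in $1/\delta$.

**Corollary 4.** *Let $f$ be computable and satisfy the condition of Corollary 1. Given circuits for $G_P,G_Q$, a threshold $t$, and $1/\varepsilon$ in unary, distinguishing $D_f\ge t+\varepsilon$ from $D_f\le t$ is complete for the class $\mathsf{SZK}$ of problems with statistical zero-knowledge proofs.*

## 5 Related Work

*Complexity of comparing samplers.* Sahai and Vadhan [4] proved that total variation with suitable thresholds is $\mathsf{SZK}$-complete, and Goldreich and Vadhan [5] did the same for entropy difference. Berman et al. [6] proved completeness of the Jensen–Shannon and triangular divergences with inverse-polynomial gaps. Hu and Liu [7] recently placed total variation in $\mathsf{SZK}$ for all constant and inverse-logarithmic gaps, by encoding a signed approximation as an entropy difference. These two papers are the closest to ours, and the proof of Corollary 4 follows their route. Our results cover all pairs of tame divergences and supply the converse.

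*Limits of reductions.* Holenstein and Renner [8] proved an impossibility result for a restricted kind of black-box polarization of total variation. Bouland et al. [9] proved further limitations. Theorem 3 places no restriction on how the seeds and samples are used.

*Representations of divergences.* The affinity is the Bayes risk of a classification problem [10]. Fourier analysis of homogeneous functions in the log-ratio is used for kernel feature maps in [11]. Bach [12] uses integral representations of operator convex divergences for density ratio estimation.

*Lower-bound techniques.* Comparing two priors that agree on smooth test functions is standard in functional estimation [13]. Learning the frequently queried points of an oracle goes back to [14]. The main new step here is Lemma 5, which bounds the frequency content of an arbitrary transformation with the exact exponent.

## 6 Discussion

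For tame objectives, the cost of evaluation is governed by the smoothness of $f$ in the log-likelihood ratio. All the bounded analytic divergences in Table 1 pose the same problem as the original GAN. A kink, or even a smooth failure of analyticity, gives a strictly harder one.

These are worst-case, black-box statements, and we have not optimized the polynomial exponents. They concern the value of the inner maximization. Pointwise access to an exact optimal discriminator is a stronger resource: for strictly convex $f$ it reveals the likelihood ratio and so serves every divergence, as exploited in [15]. We do not analyze gradient dynamics, and we leave open the order among divergences that are not tame.

---

# Supplementary Materials

Section A collects basic estimates. Sections B, C and D prove Theorems 2, 3 and 1, and Section E proves the corollaries.

Throughout, $c$ and $C$ are positive constants that depend only on $f$ and $g$ and may change from line to line. The exponent $\gamma$ is a tameness exponent common to the generators in question. We drop subscripts in statements that apply to any tame generator.

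## A Basic Estimates

**Lemma 1.** *For nonnegative vectors $p,q,p',q'$ of mass at most $2$,*
$$\Big|\sum_x m(p_x,q_x)-\sum_x m(p'_x,q'_x)\Big|\le C\big(\|p-p'\|_1+\|q-q'\|_1\big)^\gamma.\tag{1}$$
*The envelope $S$ is continuous and nonincreasing, and for $\omega,r\ge0$,*
$$S(\omega+r)\ge e^{-r}S(\omega),\qquad ce^{-\omega}\le S(\omega)\le\frac{C}{(1+\omega)^2},\qquad\int_\omega^\infty S\le C\sqrt{S(\omega)}.\tag{2}$$

*Proof.* Concavity in the first argument gives $|m(p_x,q_x)-m(p'_x,q_x)|\le m(|p_x-p'_x|,q_x)$. Joint concavity and homogeneity bound the sum of these terms by $m(\|p-p'\|_1,\|q\|_1)$. The second argument is treated in the same way, which proves (1).

Tameness gives $0<A(\ell)\le Ce^{-\gamma|\ell|}$. Put $t=e^\ell/(1+e^\ell)$ and $a(t)=m(t,1-t)$, so that $A'(\ell)=t(1-t)a'(t)$. The function $a$ is concave, bounded by $1$ and zero at both ends. Hence the total variation of $A'$ is at most
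$$\int t(1-t)\,|a''|(dt)+\int|a'|\,dt\le4 .$$
It follows that $|\hat A(\omega)|\le C(1+|\omega|)^{-2}$. Together with $\hat A(0)>0$ and the definition of $S$, this gives all the claims but the last. For the last, bound $S(\xi)$ by $\min\{S(\omega),C\xi^{-2}\}$ for $\xi\ge\omega$ and integrate. ∎

Define the *waves* $\Phi_\omega(p,q)=p^{1/2+i\omega}q^{1/2-i\omega}$, with value $0$ when $pq=0$.

**Lemma 2.** *For $0<\tau<1$ there is a function $\varphi$ with $\int|\varphi|\le C/\tau$ such that, for all $\Omega\ge0$,*
$$\Big|m(p,q)-\int_{-\Omega}^{\Omega}\varphi(\omega)\Phi_\omega(p,q)\,d\omega\Big|\le C\Big(\tau^\gamma+\frac{\sqrt{S(\Omega)}}\tau\Big)(p+q).\tag{3}$$

*Proof.* With $\ell=\log(p/q)$ we have $m(p,q)=(p+q)A(\ell)=\sqrt{pq}\cdot2\cosh(\ell/2)A(\ell)$. Let
$$v(\ell)=\frac{2\cosh(\ell/2)}{1+\tau\cosh\ell}.$$
Replacing $2\cosh(\ell/2)$ by $v(\ell)$ changes $m$ by at most $(p+q)A(\ell)(\tau e^{|\ell|})^\gamma\le C\tau^\gamma(p+q)$.

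In the strip $|\operatorname{Im}\ell|\le3/2$, the function $v$ is holomorphic and bounded by $C\tau^{-1}e^{-|\operatorname{Re}\ell|/2}$. Hence $|\hat v(\omega)|\le C\tau^{-1}e^{-3|\omega|/2}$.

Put $\varphi=\widehat{vA}/2\pi$, a multiple of $\hat v*\hat A$. By (2), $|\hat A(\xi)|\le e^{|\omega-\xi|}S(|\omega|)$, so $|\varphi(\omega)|\le CS(|\omega|)/\tau$. Fourier inversion and the tail bound in (2) give (3). ∎

**Lemma 3.** *For $0<\tau<1$ let*
$$m^\tau(p,q)=m(p+\tau q,\;q+\tau p)-p\,m(1,\tau)-q\,m(\tau,1).$$
*Then $m^\tau$ is $(2/\tau)$-Lipschitz in each argument, and*
$$|m^\tau(p,q)|\le\tfrac2\tau\min(p,q),\qquad|m^\tau(p,q)-m(p,q)|\le C\tau^\gamma(p+q).$$
*Moreover, $A^\tau(\ell)=m^\tau(e^\ell,1)/(1+e^\ell)$ satisfies $\int|A^\tau-A|\le C\tau^{\gamma/2}$.*

*Proof.* On the cone $\tau\le p/q\le1/\tau$, concavity gives $0\le\partial_pm\le m(p,q)/p\le1/\tau$, and likewise for $\partial_qm$. This yields the Lipschitz bound. The bound on $|m^\tau|$ follows because $m^\tau$ vanishes on the axes, and the bound on $|m^\tau-m|$ follows from (1). Finally, integrate
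$$|A^\tau(\ell)-A(\ell)|\le C\min\{\tau^\gamma,\ \tau^{-1}e^{-\gamma|\ell|}\}.\qquad∎$$

## B Proof of Theorem 2

It suffices to treat small $\varepsilon$. We allow complex coefficients in representations and take real parts at the end.

Call a quantity *moderate* if it is at most $\varepsilon^{-C}$. Call a function *cheap* if, for every $\delta\in(0,1)$, it has a $\delta$-representation by $m_g$ of weight at most $(\varepsilon\delta)^{-C}$.

Suppose $F$ has a $\delta$-representation of weight $w$, and $\Lambda$ is a nonnegative matrix whose entries sum to $\lambda$. By homogeneity of $m_g$, the function $F\circ\Lambda$ has a $\lambda\delta$-representation of weight at most $\lambda w$.

**Extracting a power.** Let $\zeta$ have real part $\sigma\in\{1/4,1/2\}$. Let $F$ be cheap, continuous and homogeneous of degree one, with
$$|F(u,1)|\le D\min\{u^{\sigma+1/4},u^{\sigma-1/4}\}.$$
Put $\mathcal MF(\zeta)=\int_0^\infty F(u,1)u^{-\zeta-1}\,du$. We claim that *if $D$ and $1/|\mathcal MF(\zeta)|$ are moderate, then $p^\zeta q^{1-\zeta}$ is cheap.*

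A change of variables gives
$$\int_0^\infty F(sp,q)\,s^{-\zeta-1}\,ds=\mathcal MF(\zeta)\,p^\zeta q^{1-\zeta}.$$
Restricting the integral to $[1/R,R]$ changes it by at most $8DR^{-1/4}(p+q)$. Substituting a $\delta'$-representation of $F$ of weight $w$ into the restricted integral gives weight at most $CRw$ and a further error of at most $CR\delta'(p+q)$. Choosing first $R$ and then $1/\delta'$ as suitable powers of $1/(\varepsilon\delta)$ proves the claim.

**Step 1: the frequencies needed for $f$.** Apply Lemma 2 to $f$ with $\tau=c\varepsilon^{1/\gamma}$, and choose $\Omega$ with $S_f(\Omega)=c(\varepsilon\tau)^2$. The error in (3) is then at most $\varepsilon(p+q)/2$. Both $\Omega$ and $\int|\varphi|$ are moderate. It remains to show that $\Phi_\omega$ is cheap, uniformly for $|\omega|\le\Omega$. By conjugation we may assume $\omega\ge0$.

**Step 2: one high frequency of $g$.** By hypothesis, $1/S_g(\Omega)$ is moderate. So there is a $\xi_0\ge\max\{0,\Omega-C\log(1/\varepsilon)\}$ such that $\alpha=|\hat A_g(\xi_0)|$ has a moderate inverse. By (2), $\xi_0$ is moderate.

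Now set $\tau=c\alpha^{2/\gamma}$. Lemma 3 gives $|\widehat{A_g^\tau}(\xi_0)|\ge\alpha/2$. Write
$$A_g^\tau(\ell)=\big[m_g^\tau(e^\ell,1)\,e^{-\ell/4}\big]\cdot\frac{e^{\ell/4}}{1+e^\ell}.$$
The first factor has Fourier transform $\mu(\xi)=\mathcal Mm_g^\tau(1/4+i\xi)$, and $|\mu|\le C/\tau$. The transform of the second factor is $O(e^{-\pi|\xi|})$. Hence
$$\alpha\le C\int|\mu(\xi)|\,e^{-\pi|\xi-\xi_0|}\,d\xi .$$
It follows that $|\mu(\xi)|\ge c\alpha$ for some $\xi$ with $|\xi-\xi_0|\le C\log(1/\varepsilon)$. Since $|\mu|$ is even, we may replace $\xi$ by $|\xi|$. Thus $\xi\ge0$ is moderate and $\xi\ge\Omega-C\log(1/\varepsilon)$.

The function $m_g^\tau$ is cheap by its definition. By the claim, $p^\zeta q^{1-\zeta}$ is cheap for $\zeta=1/4+i\xi$.

**Step 3: all lower frequencies.** The function $F(p,q)=(p+q)^\zeta q^{1-\zeta}-q$ is now cheap, and
$$|F(u,1)|\le C(1+\xi)\min\{u^{3/4},u^{1/4}\}.$$
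For $\zeta'=1/2+i\omega$, integration by parts and the beta integral give
$$\mathcal MF(\zeta')=\frac{\zeta}{\zeta'}\cdot\frac{\Gamma(1-\zeta')\,\Gamma(\zeta'-\zeta)}{\Gamma(1-\zeta)} .$$
By Stirling's formula,
$$|\mathcal MF(\zeta')|\ge c\,(1+\xi+\omega)^{-2}\,e^{-\pi(\omega-\xi)_+}.$$
The inverse of this bound is moderate for $0\le\omega\le\Omega$. By the claim, $\Phi_\omega$ is cheap. Integrating these representations against $\varphi$ completes the proof. ∎

## C Proof of Theorem 3

We construct two random pairs of samplers whose log-likelihood ratios differ by a modulation of frequency $\xi$. The divergence $D_f$ detects the modulation. We show that no call to the $D_g$-oracle does.

### C.1 Transformations Do Not Raise the Frequency

For $0\le\psi\le\pi/4$ let $\mathcal K_\psi=\{s\in\mathbb C:|\arg s|\le\pi/2-\psi\}\cup\{0\}$. This is a convex cone.

**Lemma 4.** *Let $\beta_j\in\mathbb C$ satisfy $\sum_j\beta_j=1$ and $|\arg\beta_j|\le\psi$. Then $|\sum_j\beta_je^{-s_j}|\le1$ for all $s_j\in\mathcal K_\psi$.*

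*Proof.* The case $\psi=0$ is clear. Otherwise put $\theta=\tan\psi\in(0,1]$ and consider the convex set
$$E=\{y\in\mathbb C:\ |y|^2+2\theta|\operatorname{Im}y|\le1\}.$$
If $s\in\mathcal K_\psi$, then $\theta|\sin\operatorname{Im}s|\le\operatorname{Re}s\le\sinh\operatorname{Re}s$, which says that $e^{-s}\in E$.

Write $\beta_j=a_j\frac{1+i\theta}2+b_j\frac{1-i\theta}2$ with real $a_j,b_j$. The hypotheses make $(a_j)$ and $(b_j)$ probability vectors. So the sum equals $\frac{y+y'}2+i\theta\frac{y-y'}2$ for some $y,y'\in E$. Its squared modulus is at most
$$\frac{|y|^2+|y'|^2}2+\theta\,|\operatorname{Im}(y\overline{y'})|\le\frac{|y|^2+|y'|^2}2+\theta\big(|\operatorname{Im}y|+|\operatorname{Im}y'|\big)\le1.\qquad∎$$

**Lemma 5.** *Let $\beta_0,\beta_1,\beta_2$ be as in Lemma 4, with $|\beta_j|\le2$. Let $Y,Z$ be finite sets, and let $v_*(y)$ and $v_{z,j}(y)$ be vectors in $[0,\infty)^2$. Suppose that for every $J\in\{0,1,2\}^Z$,*
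$$V_J(y)=v_*(y)+\sum_{z\in Z}v_{z,J_z}(y)$$
*defines a pair of probability vectors on $Y$. Then, with an absolute constant $C$,*
$$\Big|\sum_J\Big(\prod_z\beta_{J_z}\Big)\sum_y\Phi_\omega(V_J(y))\Big|\le C(1+\omega^2)\,e^{2\psi|\omega|}.$$

*Proof.* Put $W(y)=\|v_*(y)\|_1+\sum_{z,j}\|v_{z,j}(y)\|_1$. Applying the hypothesis to the three constant assignments $J$ shows that $\sum_yW(y)\le6$.

Fix $y$ and write $V_J(y)=(p_J,q_J)$ and $W=W(y)$. For $\mathbf s=(s,s')\in\mathcal K_\psi^2$ define
$$L(s,s')=\sum_J\Big(\prod_z\beta_{J_z}\Big)e^{-sp_J-s'q_J}=e^{-\mathbf s\cdot v_*}\prod_z\sum_j\beta_je^{-\mathbf s\cdot v_{z,j}} .$$
By Lemma 4, every factor on the right has modulus at most $1$. The product rule then gives
$$|L|\le1,\qquad|\partial_sL|,\,|\partial_{s'}L|\le2W,\qquad|\partial_s\partial_{s'}L|\le4W^2 .$$
Therefore $I(s,s')=L(0,0)-L(s,0)-L(0,s')+L(s,s')$ satisfies
$$|I(s,s')|\le4\min(1,|s|W)\min(1,|s'|W).\tag{4}$$

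Let $\zeta=1/2+i\omega$. For $p\ge0$,
$$p^\zeta=\frac{\zeta}{\Gamma(1-\zeta)}\int(1-e^{-sp})\,s^{-1-\zeta}\,ds,$$
where, by Cauchy's theorem, the integral may be taken along any ray from $0$ with $|\arg s|\le\pi/2$. Apply this to $p_J^\zeta$ and to $q_J^{1-\zeta}$, and sum over $J$:
$$\sum_J\Big(\prod_z\beta_{J_z}\Big)\Phi_\omega(p_J,q_J)=\frac{\zeta(1-\zeta)}{\Gamma(\zeta)\Gamma(1-\zeta)}\iint I(s,s')\,s^{-1-\zeta}\,s'^{\,-2+\zeta}\,ds\,ds' .$$
The prefactor has modulus $(1/4+\omega^2)\cosh(\pi\omega)/\pi$.

Choose the rays $\arg s=-\arg s'=-\operatorname{sign}(\omega)(\pi/2-\psi)$. On them the two powers have joint modulus $|ss'|^{-3/2}e^{-(\pi-2\psi)|\omega|}$. By (4), the double integral is at most $64\,We^{-(\pi-2\psi)|\omega|}$ in modulus. Summing over $y$ proves the lemma. ∎

### C.2 The Hard Instances

Put $\eta=S_g(\xi)$. Suppose for contradiction that $\eta<(\alpha/K)^{C_0}$, where $C_0$ is a large constant chosen last. Set
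$$r=\tfrac12\log(1/\eta),\qquad\Omega=\xi-r,\qquad k=\lfloor r/4\rfloor .$$
By (2) we have $\Omega\ge0$ when $C_0$ is large, and also $S_g(\Omega)\le\sqrt\eta$ and $\xi\le C\alpha^{-1/2}$.

**Two priors.** Let $w$ be the probability density on $[-1,1]$ proportional to $(1-s^2)^k$. Its normalizing factor is at most $k+1$. Define
$$U(\ell_0)=\int A_f(\ell)\,e^{-i\xi\ell}\,w(\ell-\ell_0)\,d\ell .$$
Then $\int U=\hat A_f(\xi)$ and $|U(\ell_0)|\le Ce^{-\gamma|\ell_0|}$. Hence $\alpha\le C\sup|U|^{1/2}$. We can therefore fix $\ell_0$ and a phase $\phi$ such that
$$\int A_f(\ell)\cos(\xi\ell+\phi)\,w(\ell-\ell_0)\,d\ell\ge c\alpha^2.\tag{5}$$

On $[\ell_0-1,\ell_0+1]$ let $\mu_0$ be the probability measure with density $\rho(\ell)\propto w(\ell-\ell_0)/\cosh(\ell/2)$. Let $\mu_1$ be the probability measure with density proportional to $(1+\cos(\xi\ell+\phi))\rho(\ell)$. Let $\mathcal R$ be the rectangle $|\operatorname{Re}\ell-\ell_0|\le1$, $|\operatorname{Im}\ell|\le1/6$.

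**Lemma 6.** *If $F$ is holomorphic near $\mathcal R$ and $|F(\ell)|\le De^{\Omega|\operatorname{Im}\ell|}$ on $\mathcal R$, then*
$$\Big|\int F\,d\mu_1-\int F\,d\mu_0\Big|\le CD\eta^c .$$

*Proof.* In $\int Fe^{\pm i\xi\ell}\rho\,d\ell$, move the contour to the half of $\partial\mathcal R$ on which $e^{\pm i\xi\ell}$ decays. There $|Fe^{\pm i\xi\ell}|\le De^{-r|\operatorname{Im}\ell|}$.

Write $s=\ell-\ell_0$. On the vertical sides $|1-s^2|\le1/2$, and on the horizontal side $|1-s^2|\le e^{1/3}$. The integral is therefore at most
$$CD(k+1)\big(2^{-k}+e^{k/3-r/6}\big)\le CD\eta^c .$$
Taking $F=1$ shows that the normalizing constant of $\mu_1$ is $1+O(\eta^c)$, and the claim follows. ∎

**The samplers.** Put $\kappa=1/(8\cosh(\ell_0/2))$ and
$$\beta_0(\ell)=\kappa e^{\ell/2},\qquad\beta_1(\ell)=\kappa e^{-\ell/2},\qquad\beta_2=1-\beta_0-\beta_1 .$$
On $\mathcal R$ we have $|\beta_0|+|\beta_1|\le1/2$. Since $|\arg(1-u)|\le|\arg u|$ whenever $|u|\le1/2$,
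$$|\arg\beta_j(\ell)|\le|\operatorname{Im}\ell|/2\qquad(j=0,1,2).\tag{6}$$

Under hypothesis $h\in\{0,1\}$, draw $\ell_1,\dots,\ell_M$ independently from $\mu_h$. Given these, each seed $z$ independently receives a uniform *class* $x(z)\in\{1,\dots,M\}$ and a *type* $j(z)$ with law $\beta(\ell_{x(z)})$. Define
$$G_P(z)=\begin{cases}x(z)&j(z)=0,\\ \bot&\text{otherwise,}\end{cases}\qquad G_Q(z)=\begin{cases}x(z)&j(z)=1,\\ \bot&\text{otherwise.}\end{cases}$$
The integer $M$ will be at most $(K/\alpha)^C$, with $C$ independent of $C_0$. So we may assume $2^N\ge M^2$.

**The gap in $D_f$.** Let
$$V_h=\int m_f(\beta_0,\beta_1)\,d\mu_h+m_f\Big(1-\int\beta_0\,d\mu_h,\ 1-\int\beta_1\,d\mu_h\Big).$$
We have $m_f(\beta_0,\beta_1)=2\kappa\cosh(\ell/2)A_f(\ell)$. Also, $2\kappa\cosh(\ell/2)\rho(\ell)$ is a multiple of $w(\ell-\ell_0)$, and the multiplier is bounded below by an absolute constant. By (5), Lemma 6 and (1),
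$$V_1-V_0\ge c\alpha^2-C\eta^c .$$
So we can fix $\varepsilon=c\alpha^2$, with $c$ independent of $C_0$, such that $V_1-V_0\ge5\varepsilon$ once $C_0$ is large. This is the accuracy in the theorem.

Given the $\ell_x$, the law $P$ is the empirical distribution of $2^N$ independent draws from a law that gives mass $\beta_0(\ell_x)/M$ to $x$ and the rest to $\bot$. The expected $\ell^1$ error is at most $\sqrt{(M+1)/2^N}$, and the same holds for $Q$. Averages of bounded functions over the $M$ classes have standard deviation $O(M^{-1/2})$. By (1),
$$\mathbb E_h\big|D_f(P\|Q)-(1-V_h)\big|\le CM^{-\gamma/2}.\tag{7}$$

### C.3 Simulating the Oracle

We run the algorithm inside a simulation that keeps a *record* of the class and type of every seed it has read. Direct evaluations are answered by reading the seed.

For an oracle call, a *trial* is one independent run of each of the two submitted programs. The simulation performs $T$ trials and records the seeds they read. It then answers
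$$\mathbb E_0[\Psi\mid\text{history}],\qquad\text{where }\Psi=D_g(P'\|Q').$$
The history consists of the record and all coins used so far. The simulation uses the same rule under both hypotheses, and it reads at most $n=K+2K^2T$ seeds.

Given the history, the likelihood factorizes over the classes. So under either hypothesis:

- the $\ell_x$ are independent;
- $\ell_x$ has law $\mu_h$ for every class absent from the record;
- the unrecorded seeds keep their original conditional law given the $\ell_x$.

We show that the simulated answer is accurate under both hypotheses.

**Step 1: $\Psi$ is concentrated given the history.** Let $\Psi^\tau=1-\sum_ym_g^\tau(P'(y),Q'(y))$. By Lemma 3, $|\Psi-\Psi^\tau|\le C\tau^\gamma$. Changing the samplers on a set of seeds changes $\Psi^\tau$ by at most $8/\tau$ times the probability that a trial reads that set.

For fixed classes and types, let $I_z$ be the probability that a trial reads $z$. Let $H_x$ be the probability that it reads an unrecorded seed of class $x$.

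Generate each unrecorded type from $\ell_{x(z)}$ and an independent uniform variable $u_z$. Given the history, the variables $\ell_x$ and the pairs $(x(z),u_z)$ for unrecorded $z$ are independent. The Efron–Stein inequality gives
$$\mathbb E_h\operatorname{Var}_h(\Psi^\tau\mid\text{history})\le\frac C{\tau^2}\,\mathbb E_h\Big[\sum_{z\text{ unrecorded}}I_z^2+\sum_xH_x^2\Big].$$

A seed escapes the $T$ trials with probability $(1-I_z)^T$, and $\sum_zI_z\le2K$. So the first sum has expectation at most $2K/T$.

For the second sum, consider two further independent trials. The sum is at most the expected number of pairs $(z,z')$ of unrecorded seeds of equal class, with $z$ read by the first trial and $z'$ by the second. Pairs with $z=z'$ contribute the first sum. The other pairs contribute at most $16K^2/M$ in expectation, because each newly read seed has a fresh uniform class. Thus
$$\mathbb E_h\operatorname{Var}_h(\Psi^\tau\mid\text{history})\le\frac C{\tau^2}\Big(\frac KT+\frac{K^2}M\Big).\tag{8}$$

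**Step 2: the conditional means agree.** Fix a history. Modify both programs to output a special symbol and stop whenever they reach a new unrecorded seed whose class has already appeared, either in the record or in the current run. They stop before reading its type.

Under either hypothesis this happens with probability at most $K(n+K)/M$. By (1) and Jensen's inequality, the conditional mean of $\Psi$ changes by at most $C(K(n+K)/M)^\gamma$.

The modified programs never read an unrecorded type in a recorded class. So the joint law of their output distributions does not involve the $\ell_x$ of those classes. Apply (3) for $g$ to the modified output laws $P'',Q''$. Up to an error of $C(\tau^\gamma+\eta^{1/4}/\tau)$, it remains to compare the conditional means of
$$\Xi=\int_{-\Omega}^\Omega\varphi(\omega)\sum_y\Phi_\omega\big(P''(y),Q''(y)\big)\,d\omega .$$

We switch the laws of the $\ell_x$ of the unrecorded classes from $\mu_0$ to $\mu_1$, one at a time. For the switch at $x$, condition on the classes of all seeds and on all types outside the set $Z$ of seeds of class $x$.

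A run reads at most one type in $Z$, and which one it reads does not depend on the types in $Z$. Hence
$$\big(P''(y),Q''(y)\big)=v_*(y)+\sum_{z\in Z}v_{z,j(z)}(y)$$
with nonnegative vectors that do not depend on those types. Here $v_*$ accounts for the runs that read no type in $Z$, and $v_{z,j}$ for the runs that read $z$ and see type $j$.

The mean of $\Xi$ over the types in $Z$ is a polynomial in $\beta(\ell_x)$, and so an entire function of $\ell_x$. By (6) and Lemma 5 with $\psi=|\operatorname{Im}\ell_x|/2$, it is bounded on $\mathcal R$ by
$$C\tau^{-1}(1+\xi^2)\,e^{\Omega|\operatorname{Im}\ell_x|}.$$
Lemma 6 bounds the effect of each of the at most $M$ switches. Altogether,
$$\big|\mathbb E_1[\Psi\mid\text{history}]-\mathbb E_0[\Psi\mid\text{history}]\big|\le C\Big[\Big(\frac{K(n+K)}M\Big)^\gamma+\tau^\gamma+\frac{M(1+\xi^2)\,\eta^c}\tau\Big].\tag{9}$$

**Step 3: conclusion.** A newly read seed has a uniform class. Unless that class has appeared before, its type has law $\int\beta\,d\mu_h$. By Lemma 6, the laws of the whole simulation under the two hypotheses are at total variation distance at most
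$$n^2/M+Cn\eta^c.\tag{10}$$

Choose $1/\tau$, then $T$, then $M$ as sufficiently large fixed powers of $K/\alpha$, and finally choose $C_0$ large. Under each hypothesis we then have the following.

- By (8), (9) and Chebyshev's inequality, each answer is within $1/K$ of the truth except with probability $1/(100K)$.
- By (7), $|D_f-(1-V_h)|\le\varepsilon$ except with probability $1/100$.
- The distance (10) is at most $1/100$.

Consider the oracle that gives the simulated answer when it is within $1/K$ of the truth, and the true value otherwise. This oracle is admissible, and it agrees with the simulation except with probability $1/100$.

So under hypothesis $h$, the simulation outputs a number within $2\varepsilon$ of $1-V_h$ with probability at least $2/3-2/100$. The two intervals are disjoint, since $V_1-V_0\ge5\varepsilon$. The laws of the output are thus at distance more than $1/4$, contradicting (10). ∎

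## D Proof of Theorem 1

Sufficiency follows from Theorem 2 and Algorithm 1. For necessity, suppose $D_f\preceq D_g$. For small $\varepsilon$ take $N=\lceil1/\varepsilon\rceil$, so that the cost may be taken to be $K=\lceil\varepsilon^{-k}\rceil$ for a fixed $k\ge1$.

**The generator $f$ is tame.** Let $G_P$ be constantly $0$, and let $G_Q$ sample $0$ and $1$ with equal probability. Then $D_f=(f(0)+f(2))/2$.

Let $\delta\ge2^{-N}$ be a power of two, and change $G_P$ to $1$ on a uniformly random $\delta$-fraction of the seeds. The new value is $(f(2\delta)+f(2-2\delta))/2$, which is finite.

Run the algorithm on the first instance with exact oracle answers. Its direct evaluations meet the random set with probability at most $K\delta$. By (1), the value of each call changes by at most $C(K\delta)^\gamma$ in expectation.

Take $\delta$ of order $K^{-C}$ with $C$ large. By Markov's inequality and a union bound, with probability at least $0.9$ the same transcript is admissible for the second instance. Some output is then correct for both instances.

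Hence $f(0)$ is finite and $|f(0)-f(2\delta)|\le C\varepsilon$. Exchanging the roles of $P$ and $Q$ gives the same conclusion for $uf(1/u)$. Since $m_f$ is monotone, we get $m_f(\varepsilon^C,1)+m_f(1,\varepsilon^C)\le C\varepsilon$ for all small $\varepsilon$. So $f$ is tame.

**The envelope bound.** Let $\alpha=|\hat A_f(\xi)|$ be positive and small, and take $\varepsilon=c\alpha^2$ as in Theorem 3. Then $K\le\alpha^{-C}$ and $N\ge C\log(K/\alpha)$, so $S_g(\xi)\ge\alpha^C$. If $\alpha$ is not small, then $\xi$ is bounded and $S_g(\xi)\ge c$ by (2).

Thus $|\hat A_f(\xi)|\le CS_g(\xi)^c$ for all $\xi\ge0$, and we may assume $c\le1$. Since $S_g(\xi)\le e^{(\omega-\xi)_+}S_g(\omega)$, it follows that $S_f(\omega)\le CS_g(\omega)^c$. ∎

## E Proofs of the Corollaries

**Corollary 1.** We have $f(u)=f(0)+f'(\infty)u-(1+u)A_f(\log u)$. So the sector condition says that $A_f$ has a bounded holomorphic extension to a strip around $\mathbb R$. We show that this is equivalent to $|\hat A_f(\omega)|\le Ce^{-c|\omega|}$.

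Exponential decay gives the extension by Fourier inversion. Conversely, suppose the extension exists, and fix $t\in\mathbb R$. The function $A_f(\ell)e^{-(\ell-t)^2}$ is bounded on the strip and is $O(e^{-\gamma|t|})$ on $\mathbb R$. By the three-lines theorem, $|A_f(\ell)|\le Ce^{-\gamma|\operatorname{Re}\ell|/2}$ on a thinner strip. Shifting the contour gives exponential decay of $\hat A_f$.

Jensen–Shannon satisfies the sector condition, and every envelope is at least $ce^{-\omega}$. Both claims now follow from Theorem 1. For the first four rows of Table 1, $A_f$ is holomorphic and decays exponentially in $|\operatorname{Im}\ell|\le2$, so $S_f$ has order $e^{-\omega}$. ∎

**Corollary 2.** For total variation, $A(\ell)=1/(1+e^{|\ell|})$. So $A''$ is the sum of a point mass $-1/2$ at $0$ and an integrable function. Hence $\omega^2\hat A(\omega)\to1/2$, and $S_{\rm TV}$ has order $(1+\omega)^{-2}$. Apply (2) and Theorem 1. ∎

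**Corollary 3.** For a small $\lambda>0$ put
$$E(\ell)=\operatorname{sech}\ell\,\sum_{n\ge0}b_n\cos n\ell,\qquad m(p,q)=\sqrt{pq}+\lambda(p+q)E\big(\log(p/q)\big).$$
The function $E$ and its first two derivatives are $O(e^{-|\ell|})$. So the second derivative of $(1+u)E(\log u)$ is $O(u^{-3/2})$, and $m(u,1)$ is strictly concave for small $\lambda$.

The generator $f(u)=(1+u)/2-m(u,1)/m(1,1)$ is tame, with affinity $m/m(1,1)$. Its transform $\hat A_f(\omega)$ is a positive multiple of
$$\operatorname{sech}(\pi\omega)+\frac\lambda2\sum_nb_n\Big[\operatorname{sech}\frac{\pi(\omega-n)}2+\operatorname{sech}\frac{\pi(\omega+n)}2\Big].$$
All terms are positive, so $\hat A_f(n)\ge cb_n$. Since $b_n\le e^{|n-k|}b_k$ and $\pi/2>1$, we also have $\hat A_f(\omega)\le Cb_{\lfloor\omega\rfloor}$ for $\omega\ge0$. This proves the envelope bounds.

The choice $b_n=\exp(-n^s)$ gives $f_s$, and Theorem 1 gives the order among the $f_s$.

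For an incomparable pair, take $f_{1/2}$ and the generator with $b_n=e^{-a_n}$. Here $a_n$ is nondecreasing with increments at most $1$, lies between $n^{1/4}$ and $n^{3/4}$, and touches each bound infinitely often. The ratio $a_n/\sqrt n$ has lower limit $0$ and upper limit $\infty$, so the criterion fails in both directions. ∎

**Corollary 4.** We use two published facts.

- Deciding which of two circuits has the larger output entropy, given a gap of at least one bit, is in $\mathsf{SZK}$ [5].
- For every constant $\delta\in(0,1/3]$, distinguishing $D_{\rm TV}\ge1-\delta$ from $D_{\rm TV}\le\delta$ for circuits is $\mathsf{SZK}$-hard [4].

By Theorem 2, $m_f$ has an $(\varepsilon/100)$-representation by $m_{\rm JS}$ of polynomial weight. By (1), we may round its matrices to a dyadic grid of inverse-polynomial mesh. It is also enough to impose the approximation on such a grid of points $(p,1-p)$. An $(\varepsilon/20)$-representation can therefore be found in polynomial time by linear programming.

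With entropy measured in bits,
$$D_{\rm JS}(P'\|Q')=H\big(\tfrac{P'+Q'}2\big)-\tfrac12H(P')-\tfrac12H(Q').$$
Round the coefficients to multiples of $1/L$, for a sufficiently large polynomial $L$. Then, within $L\varepsilon/4$, the number $L(D_f-t-\varepsilon/2)$ equals an integer plus an integer combination of entropies of explicit circuits. All these integers are polynomially bounded.

Entropy adds over independent copies, and uniform bits supply the integer term. The expression is therefore the entropy difference of two circuits of polynomial size. Under the promise it has the correct sign and modulus at least $L\varepsilon/4\ge1$. This proves membership in $\mathsf{SZK}$.

For hardness, (1) shows that $D_{\rm TV}\le\delta$ implies $D_f\le C\delta^\gamma$, and that $D_{\rm TV}\ge1-\delta$ implies $D_f\ge1-C\delta^\gamma$. Take $\delta$ small. ∎
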